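# Quantized Adam with a Finite Weight Range: Matching Bounds on the Cost of Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shen, Huang and Liu analyze distributed Adam with quantized weights and error feedback, assuming that the weight quantization error is uniformly bounded. No quantizer with finitely many levels has this property, including the one in their experiments, because the server's weights can leave its range. We determine how much of their guarantee survives. Let $\delta$ be the rounding error inside the range, and let $D$ bound the distance of the server's weights from the range. For smooth nonconvex losses, the expected squared gradient at a random iterate is $\tilde O(\delta^2+T^{-1/2}+D\delta+DT^{-1/4})$, and both terms containing $D$ are necessary. Thus the error floor is linear in $\delta$, and the rate falls from $T^{-1/2}$ to $T^{-1/4}$. Without a bound on $D$, one smooth loss in six variables keeps every iterate uniformly far from stationarity, however fine the grid. A one-line change on the server removes both terms.

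## 1 Introduction

In weight-quantized training, a server stores full-precision *latent* weights $x_t$, and the workers compute gradients at the *deployed* weights $Q_x(x_t)$. Chen et al. [1] combine this scheme with Adam, quantized updates and error feedback. Assuming $\|Q_x(x)-x\|\le\delta_x$ for all $x$, they bound the expected squared gradient by $O(\log T/\sqrt T+\delta_x)$. Their Theorem 3.3 also assumes bounded iterates, although that bound appears in none of its constants.

The quantizer in their experiments rounds to a finite grid in a cube. Along a bounded run, $\delta_x$ must then include the distance from the latent weights to the cube, so the resulting floor does not shrink when bits are added. We ask how far this guarantee can be improved. Two effects decide the answer.

**Windup.** A latent weight outside the range keeps accumulating gradients while its deployed value is frozen. If the gradient changes sign, the deployed weight cannot respond until the excess has been removed.

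**Circulation.** The algorithm sees gradients only at grid points. A smooth loss can therefore drive two weights around a loop forever, at a speed proportional to $\delta$.

We use such a loop to reverse the gradients of saturated weights periodically. A loop of radius $r$ takes time $r/\delta$ and creates gradients of size $r$. The excess is then $D\approx r^2/\delta$, which suggests a floor $r^2\approx D\delta$. Our contributions are as follows.

- We prove a convergence bound for the saturating quantizer whose floor $\delta^2+D\delta$ vanishes as the grid is refined.
- We show that neither $D\delta$ nor $DT^{-1/4}$ can be improved, for any fixed hyperparameters, number of workers and gradient quantizer.
- We show that the boundedness hypothesis cannot be dropped, unless the server's update is changed.

## 2 Related Works

### 2.1 Training with Quantized Weights

Efficient-Adam [2] avoids weight quantization by compressing updates in both directions. Tang et al. [3] analyze Adam under relative rounding errors and assume that overflow does not occur. Results on biased gradients [4, 5] give floors in terms of the squared bias, which here is of order $(\delta+D)^2$.

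The closest results for finite grids have floors quadratic in the spacing. Eamaz [6] proves a sharp bound of this kind on the excess loss of straight-through training, from every start, when only the last layer is trained. Xu et al. [7] obtain tight floors for methods without latent weights. We show that the quadratic law fails when latent weights and nonconvexity are both present.

| Work | Latent weights may saturate | Setting | Floor |
|---|---|---|---|
| Chen et al. [1] | through $\delta_x=\delta+D$ | nonconvex | $O(\delta+D)$ |
| Eamaz [6] | yes | last layer, excess loss | quadratic in the spacing |
| Xu et al. [7] | no latent weights | smooth losses | quadratic in the spacing |
| This paper | yes | nonconvex | $\Theta(D\delta)$ for $\delta\lesssim D\lesssim1/\delta$ |

### 2.2 Lazy Projection and Windup

BinaryConnect [8] clips its latent weights. Without clipping, it is a form of dual averaging [9, 10], and Bai et al. [9] give a one-bit example on which it oscillates. Accumulated payoffs also cause exponentially long transients in potential games, for fictitious play [11] and follow-the-regularized-leader [12]. Our examples use the same inertia, but in Theorems 3.2 and 3.3 the failure is permanent and the dimension is fixed.

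Windup and its cure by back-calculation are classical in control [13]. Our repair follows that idea, and its proof uses the normal map [14], as in Milzarek and Qiu [15]. Virtual iterates are standard in the analysis of error feedback [1, 16].

## 3 Main Results

Let $B=[-1,1]^d$, let $\Pi$ be the projection onto $B$, and put $s=2^{-k}$. The weight quantizer $Q_x$ returns a nearest point of $s\mathbb Z^d\cap B$. This is the experimental quantizer of [1] with the weights doubled. It satisfies
$$\|Q_x(x)-\Pi x\|\le\delta:=s\sqrt d/2 .$$

At step $t$ the server broadcasts $\hat x_t=Q_x(x_t)$, and worker $i\in\{1,\dots,N\}$ draws a stochastic gradient $g_t^{(i)}$. Omitting the worker index and operating coordinatewise, the worker computes
$$v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,$$
$$\Delta_t=\frac{\alpha_tm_t}{\sqrt{v_t+\epsilon}},\qquad e_{t+1}=\Delta_t+e_t-Q_g(\Delta_t+e_t),$$
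with $v_0=m_0=e_1=0$. The server sets
$$x_{t+1}=x_t-\frac1N\sum_iQ_g\big(\Delta_t^{(i)}+e_t^{(i)}\big).\tag{1}$$
These are Algorithms 2–3 of [1], with the descent sign used in their Algorithm 1 and their proofs.

**Assumption 1.** On $B$, the gradient $\nabla f$ is 1-Lipschitz and has norm at most $G$, where $G\ge1$. Also $\|g_t^{(i)}\|\le G$, and the mean of $g_t^{(i)}$ given the past is $\nabla f(\hat x_t)$.

**Assumption 2.** The map $Q_g$ satisfies $\|Q_g(u)-u\|\le(1-\delta_g)\|u\|$, where $0<\delta_g\le1$.

**Assumption 3.** We have $\alpha_t=\alpha/\sqrt t$ and $\theta_t=1-\theta/t$, with $\alpha,\epsilon>0$, $0<\theta\le1$ and $0\le\beta<1$.

These assumptions are in force throughout. Other smoothness constants follow by rescaling $f$ and $\epsilon$. Positive constants $c,C$ depend only on $\alpha,\beta,\epsilon,\delta_g,G$. We write
$$\kappa=\sqrt{1+G^2/\epsilon},\qquad \Delta_f=f(\Pi x_1)-\min_Bf,\qquad \omega_T^2=\delta^2+\frac{\Delta_f+\log(eT)}{\sqrt T},$$
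and let $\tau$ be uniform on $\{1,\dots,T\}$.

A gradient can be large merely because all stationary points lie outside $B$. To exclude this trivial obstruction, we state the lower bounds for the projected gradient
$$\mathcal R(q)=\|q-\Pi(q-\nabla f(q))\|\le\|\nabla f(q)\|.$$
It vanishes exactly at the first-order stationary points of $f$ on $B$.

### 3.1 Convergence under Saturation

**Theorem 3.1.** *If $\mathbb E\operatorname{dist}(x_t,B)^2\le D^2$ for all $t\le T$, then*
$$\mathbb E\|\nabla f(\hat x_\tau)\|^2\le C\big(\omega_T^2+D\,\omega_T\big).$$

Under the boundedness hypothesis of [1], the floor therefore vanishes as bits are added. The next two subsections show that the term $D\omega_T$ is necessary.

### 3.2 Lower Bounds on the Floor

**Theorem 3.2.** *Let $d=6$, $k\ge2$ and $D\ge900\kappa s$. For any hyperparameters, $N$ and $Q_g$, there is a smooth $f$ satisfying Assumption 1 with the following property. The run with exact gradients from $x_1=0$ has $\operatorname{dist}(x_t,B)\le D$ for all $t$, and*
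$$\mathcal R(\hat x_t)^2\ge c_*\min\{1,\;D\delta/\kappa\}\qquad\text{for all sufficiently large }t.$$
*Here $c_*>0$ is an absolute constant, and $f$ is uniformly within $O(s^2)$ of a fixed quadratic.*

The bound holds at every late iterate, so selecting among them does not help. For $D$ of order $\kappa/s$, the floor does not depend on the number of bits. If we allow unbounded latent weights, the loss need not depend on the grid either.

**Theorem 3.3.** *Let $d=6$, and suppose that $|Q_g(u)_j-u_j|\le|u_j|$ for all $u$ and $j$. For any hyperparameters and $N$, there is one $f\in C^\infty$ satisfying Assumption 1 with the following property. For every $k\ge4$, some $x_1\in\mathbb R^6$ gives a run with exact gradients in which $\mathcal R(\hat x_t)^2\ge c_*$ for all $t\ge1$.*

The extra condition holds for the identity and for the gradient quantizer of [1], which rounds each coordinate to the nearest point of a set containing zero.

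### 3.3 Lower Bound on the Rate

**Theorem 3.4.** *Fix the hyperparameters and $D>0$. For all large $T$ there are a dimension $d\le C\sqrt T$, a smooth $f$ satisfying Assumption 1, and a start with $\Delta_f\le C$, with the following property. For every grid with $\delta\le1/T$, every $N$ and every $Q_g$, the run with exact gradients satisfies*
$$\max_{t\le T}\operatorname{dist}(x_t,B)\le D,\qquad\min_{t\le T}\mathcal R(\hat x_t)^2\ge cDT^{-1/4}.$$

**Corollary 3.4.1.** *Use instead $\alpha_t=\alpha/\sqrt T$ and $\theta_t=1-\theta/T$, and let $\delta\le1/T$. Fix $D>0$ and a sufficiently large constant bound on $\Delta_f$. Over all dimensions and all runs with $\max_{t\le T}\operatorname{dist}(x_t,B)\le D$, the worst value of $\mathbb E\|\nabla f(\hat x_\tau)\|^2$ is $\Theta(DT^{-1/4})$ as $T\to\infty$.*

Accuracy $\xi$ thus takes $\Theta(D^4\xi^{-4})$ steps. The $O(\xi^{-2})$ complexity of [1] cannot be kept together with a floor that vanishes as the grid is refined.

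*Remark.* The lower bounds also hold for SGD with or without momentum. Replace $\sqrt{v_t+\epsilon}$ by 1, and take $\mu=\kappa=1$ in the proofs.

### 3.4 Removing the Windup

**Theorem 3.5.** *Let $x_1\in B$, and subtract $t^{-1/2}(x_t-\Pi x_t)$ from the right side of (1). Then, with no hypothesis on the iterates,*
$$\mathbb E\,\mathcal R(\hat x_\tau)^2\le C\omega_T^2 .$$

This change needs no extra communication. It shows that the lower bounds come from the update (1), and are not forced by the finite range.

## 4 Proof Details

### 4.1 Proof of Theorem 3.1

**Notation 1.** Put $\mu=(G^2+\epsilon)^{-1/2}$ and $\gamma_t=\max_{i,\,l<t}\|g_l^{(i)}\|$, with $\gamma_1=0$. For each worker, define the vectors
$$P_t=(v_{t-1}+\epsilon)^{-1/2},\qquad w_t=(1-\beta)\sum_{l\ge t}\beta^{l-t}\alpha_lP_{l+1}.$$
Thus $w_t$ is the total weight that $g_t$ eventually receives. The virtual iterates are
$$\tilde x_1=x_1,\qquad\tilde x_{t+1}=\tilde x_t-\frac1N\sum_iw_t^{(i)}g_t^{(i)}.$$

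**Lemma 4.1.** *For arbitrary vectors $g_t^{(i)}$ of norm at most $G$:*

*(a) The entries of $w_t$ lie in $[(1-\beta)\mu\alpha_t,\kappa\mu\alpha_t]$, and the ratio of any two is at most $\kappa$.*

*(b) Both $\|e_t\|$ and $\|x_t-\tilde x_t\|$ are at most $C\gamma_t/\sqrt t$.*

*(c) $\|P_{t+1}-P_t\|_\infty\le C\gamma_{t+1}^2/t$ and $\|w_t/\alpha_t-P_t\|_\infty\le C/t$.*

*Proof.* All entries of $P_t$ lie in $[\mu,\kappa\mu]$, which gives (a).

Expanding the momentum gives $\sum_{l<t}\Delta_l=\sum_{l<t}(w_l-\beta^{t-l}w_t)g_l$. The message sent at step $l$ is $\Delta_l+e_l-e_{l+1}$. Hence
$$x_t-\tilde x_t=\frac1N\sum_i\Big(e_t^{(i)}+w_t^{(i)}\sum_{l<t}\beta^{t-l}g_l^{(i)}\Big).\tag{2}$$
Assumption 2 gives $\|e_t\|\le\sum_{l<t}(1-\delta_g)^{t-l}\alpha_l\gamma_t/\sqrt\epsilon$. Since $\alpha_l\le(1+t-l)\alpha_t$, (b) follows.

The first part of (c) follows from $\|v_t-v_{t-1}\|_\infty\le\gamma_{t+1}^2/t$. For $l\ge t$ we then have $\|P_{l+1}-P_t\|_\infty\le C(l-t+1)/t$, and also $0\le1-\alpha_l/\alpha_t\le(l-t)/t$. Averaging with the weights $(1-\beta)\beta^{l-t}$ gives the second part. ∎

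The function $f\circ\Pi$ is not smooth, so we filter out the noise and pass to continuous time. Step $t$ occupies a time interval of length $\alpha_t$. Dots denote time derivatives, and integrals run over the first $T$ steps.

**Lemma 4.2.** *There are piecewise linear paths $p$ and $P$, with $p(0)=x_1$ and the entries of $P$ in $[\mu,\kappa\mu]$, and random numbers $0\le\nu_t\le C$, such that during step $t$*
$$\|p-x_t\|+\|\dot P\|_\infty\le C\nu_t,\qquad\dot p=-P\,\nabla f(\Pi p)+\chi,\qquad\|\chi\|\le C(\delta+\nu_t).$$
*Moreover $\sum_{t\le T}\alpha_t\mathbb E\nu_t^2\le C\log(eT)$.*

*Proof.* Let $\bar P_t$ be the average of the $P_t^{(i)}$. The vectors
$$\psi_t=\frac1N\sum_iP_t^{(i)}\big(g_t^{(i)}-\nabla f(\hat x_t)\big)$$
are martingale differences of norm at most $C$. Define
$$u_1=0,\qquad u_{t+1}=(1-t^{-1/2})u_t-\alpha_t\psi_t,\qquad\nu_t=\|u_t\|+t^{-1/2}.$$
Since $u_{t+1}$ is a convex combination of $u_t$ and $-\alpha\psi_t$, we have $\|u_t\|\le C$. Also
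$$\mathbb E\|u_{t+1}\|^2\le(1-t^{-1/2})\mathbb E\|u_t\|^2+C/t.$$
Summing this inequality proves the last claim.

Put $p_t=\tilde x_t-u_t$. By Lemma 4.1(c),
$$(p_{t+1}-p_t)/\alpha_t=-\bar P_t\nabla f(\hat x_t)+u_t/\alpha+O(1/t).$$
Let $p$ and $P$ interpolate $p_t$ and $\bar P_t$ linearly. Lemma 4.1(b) and (c) bound $p-x_t$ and $\dot P$. The bound on $\chi$ follows from $\|\Pi p-\hat x_t\|\le\delta+C\nu_t$. ∎

*Proof of Theorem 3.1.* Put $q=\Pi p$, $W=p-q$, $h=\nabla f(q)$ and $\Omega=\sqrt T\omega_T^2$. By Lemma 4.2,
$$\mathbb E\!\int\|\chi\|^2\le C\Omega,\qquad\mathbb E\!\int\|W\|^2\le C(\sqrt TD^2+\Omega).$$

At almost every time, each $\dot q_j$ equals $\dot p_j$ or 0, so $\dot q_j\dot p_j=\dot q_j^2$. Since $h_j=(\chi_j-\dot p_j)/P_j$, the derivative of $f(q)$ is
$$\sum_j\frac{\dot q_j\chi_j-\dot q_j^2}{P_j}\le-c\|\dot q\|^2+C\|\chi\|^2.$$
Integrating gives
$$\mathbb E\!\int\|\dot q\|^2\le C\Omega.\tag{3}$$

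Now let $\Phi=f(q)+\langle W,h\rangle$. As $\|\dot h\|\le\|\dot q\|$ almost everywhere,
$$\dot\Phi=\langle h,\dot p\rangle+\langle W,\dot h\rangle\le-\frac\mu2\|h\|^2+C\|\chi\|^2+\|W\|\|\dot q\|.$$
The expected total decrease of $\Phi$ is at most $\Delta_f+C(D+1)$. By (3) and Cauchy–Schwarz,
$$\mathbb E\!\int\|h\|^2\le C\Big(\Omega+D+\sqrt{\Omega(\sqrt TD^2+\Omega)}\Big)\le C\sqrt T(\omega_T^2+D\omega_T).$$
Finally, during step $t\le T$ we have $\|\nabla f(\hat x_t)-h\|\le\delta+C\nu_t$, and $\alpha_t\ge\alpha/\sqrt T$. Dividing by $\alpha\sqrt T$ proves the theorem. ∎

### 4.2 Proof of Theorem 3.2

In each lower bound we first run the algorithm on a prescribed bounded vector field, to which Lemma 4.1 applies. We then check that the field equals $\nabla f$ at every point visited, so that this is the true run. All workers have the same $w_t$.

We begin with the loop. It is two cells wide, because error feedback can move an iterate back and forth across a rounding threshold.

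**Notation 2.** Fix an integer $n\ge3$. A *cell* is a point $(a,b)\in\mathbb Z^2$. The *ring* consists of the cells with $\max(|a|,|b|)\in\{n-1,n\}$. It is the disjoint union of
$$\{(n,b):-n\le b\le n-1\}\cup\{(n-1,b):2-n\le b\le n-1\}$$
and the three images of this set under quarter turns. Put $V=(0,1)$ on this set, and rotate $V$ with it on the other three. On the *spoke* $\{(a,0):0\le a\le n-1\}$ put $V=(1,0)$, overriding the value at $(n-1,0)$. Let $\phi(u)$ be the integer nearest to $u$, clipped to $[1-n,n-1]$.

**Lemma 4.3.** *Let $0<\lambda_t\le\zeta\le1/100$ and $\sum\lambda_t=\infty$. Let points $Y_t=(Y_t^1,Y_t^2)$ and cells $(a_t,b_t)$ satisfy $\|Y_t-(a_t,b_t)\|_\infty\le\frac12+\zeta$. Suppose that $Y_{t+1}=Y_t+\lambda_tV(a_t,b_t)$ whenever the cell is in the ring, and that initially*
$$|Y^1-(n-\tfrac12)|\le2\zeta,\qquad-(n-\tfrac12)-2\zeta\le Y^2\le0.\tag{4}$$

*(i) The cell stays in the ring, and $Y_t$ circles counterclockwise forever. Time splits into right, top, left and bottom legs, each with $\sum\lambda_t\le2n$.*

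*(ii) Let $t_1,t_2$ be times on consecutive top legs at which $|Y^1|\le\frac12$. Let $S_1(t)$ and $S_2(t)$ be the sums of $\lambda_l\phi(a_l)$ over the horizontal and the vertical steps in $[t_1,t)$, respectively. Then, for $i=1,2$ and a constant $C_n$ depending only on $n$,*
$$S_i(t)\le C_n\zeta\quad(t_1\le t\le t_2),\qquad|S_i(t_2)|\le C_n\zeta.$$
*The same holds after any number of quarter turns.*

*Proof.* Starting from (4), let the right leg last until the first time that $b_t\ge n$. On $\{n-1,n\}\times\{-n,\dots,n-1\}$, either $V=(0,1)$, or $V=(1,0)$ and $a=n-1$.

A horizontal step thus starts from $Y^1\le n-\frac12+\zeta$, and a vertical step starts from $Y^2\le n-\frac12+\zeta$. By induction, both coordinates are nondecreasing and at most $n-\frac12+2\zeta$, and the cell remains in this set during the leg.

The leg ends because $\sum\lambda_t=\infty$. At its end, both coordinates are within $2\zeta$ of $n-\frac12$. This is condition (4) after a quarter turn, so the argument repeats. Each leg moves at most $2n-1+4\zeta$ along its direction and at most $4\zeta$ across it. This proves (i).

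For (ii), discard the steps across a leg. Discard also the steps on horizontal legs that start with $Y^1$ within $\zeta$ of a half-integer. The discarded steps have total length $O(n\zeta)$. On each remaining step, $\phi(a_l)=\phi(Y^1)$ along the whole segment traversed.

Hence $S_i(t)$ is within $C_n\zeta$ of $\int\phi(Y^1)\,|dY^i|$ along the corresponding arc of the square $\|Y\|_\infty=n-\frac12$. This arc covers the left half of the square before the right half. The function $\phi$ is odd almost everywhere, nonpositive on the left, and zero on $(-\frac12,\frac12)$. So the integral is nonpositive throughout and is zero at $t_2$. The argument used only the description of the legs, which is invariant under quarter turns. ∎

*Proof of Theorem 3.2.* Set
$$n=\Big\lfloor\min\big\{1/s,\sqrt{D/(100\kappa s)}\big\}\Big\rfloor\ge3,\qquad A=12\kappa n^2,\qquad M=2/s+4A-1.$$
Let $0<\sigma\le1/M$. Below, $o(1)$ tends to zero as $\sigma\to0$, uniformly in time, with all other parameters fixed.

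**The loss.** Write $x=(y,z)\in\mathbb R^2\times\mathbb R^4$. At a grid point with $y=s(a,b)$, let $(a^j,b^j)$ for $j=1,\dots,4$ be
$$(a,b),\quad(b,-a),\quad(-a,-b),\quad(-b,a).$$
Put $h_j=\phi(a^j)$, except on the *reset cells* for $j$, which are the ring cells with $a^j=0$ and $b^j>0$. There put $h_j=1$ if $z_j=1$, and $h_j=-1$ otherwise. Define
$$g^\circ=\begin{cases}-\sigma s\,(1,0,M,M,M,M),&(a,b)=(0,0),\\ s\,(-V(a,b),h_1,h_2,h_3,h_4),&\text{elsewhere on the ring or spoke},\\0,&\text{otherwise}.\end{cases}$$

Let $\mathcal P$ consist of the grid points of the following two kinds:

- $(a,b)=(0,0)$, and the $z_j$ differ pairwise by at most $s$;
- $(a,b)$ is on the ring or spoke, and $z\in\{1-s,1\}^4$.

Let $F_0=y_1(z_1-z_3)+y_2(z_2-z_4)$. On $\mathcal P$ we have $\|g^\circ-\nabla F_0\|_\infty\le2s$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^6$ with $\varphi(0)=1$, and put
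$$f(x)=c_0\Big[F_0(x)+\sum_{q\in\mathcal P}\big\langle g^\circ(q)-\nabla F_0(q),\,x-q\big\rangle\,\varphi\Big(\frac{x-q}s\Big)\Big].$$
The summands have disjoint supports, size $O(s^2)$, gradients $O(s)$ and Hessians $O(1)$. A small absolute constant $c_0$ therefore gives Assumption 1 and $\|c_0g^\circ\|\le1$. Moreover $\nabla f=c_0g^\circ$ on $\mathcal P$.

Run the algorithm on $c_0g^\circ$ from $x_1=0$. Let $(a_t,b_t)$ be the rounding of $y_t/s$, and put
$$Y_t=\tilde y_t/s,\qquad Z_t^j=(\tilde z_{t,j}-1)/s+\tfrac12.$$
Thus $Z^j=0$ is the threshold between the levels $1-s$ and $1$.

**Leaving the origin.** Let $t_0$ be the first time at which the cell is not $(0,0)$. It is finite because $\sum\alpha_t=\infty$. Up to time $t_0$ we have $\|x_t\|=O(\sigma\sqrt t)$, so $t_0\to\infty$ as $\sigma\to0$. By Lemma 4.1,
$$\zeta:=s^{-1}\sup_t\max\{\|x_t-\tilde x_t\|,\|\tilde x_{t+1}-\tilde x_t\|\}=O(\sigma+t_0^{-1/2})=o(1).$$

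For $t<t_0$ and $l\ge t$, we have $\|v_l\|_\infty=O(\sigma^2+(l-t+1)/t_0)$. So the entries of $w_t$ have ratios $1+o(1)$, and
$$\tilde z_{t,j}/s=MY_t^1+o(1)\qquad(t\le t_0).$$
In particular, the deployed $z_j$ differ pairwise by at most $s$, and $\hat x_t\in\mathcal P$ for $t<t_0$. Since $Y_{t_0}^1=\frac12+o(1)$, we also get $Z_{t_0}^j=2A+o(1)$.

Next, $Y$ moves along the spoke with $Y^2=0$. Further visits to $(0,0)$ advance $Y^1$ by at most $3\zeta$ in total, so they change each $Z^j$ by $o(1)$. When $a_t=n$ for the first time, (4) holds, and Lemma 4.3 applies from then on.

At every step outside the cell $(0,0)$,
$$Y_{t+1}=Y_t+\lambda_tV(a_t,b_t),\qquad Z_{t+1}^j=Z_t^j-\rho_t^j\lambda_th_j.\tag{5}$$
Here $c\alpha_t\le\lambda_t\le\zeta$. The number $\rho_t^j\in[1/\kappa,\kappa]$ is the entry of $w_t$ for $z_j$ divided by its entry for the moving coordinate of $y$.

**The excess stays bounded.** We treat $Z=Z^1$. The other coordinates follow by quarter turns, ignoring the initial incomplete leg. A *passage* is the part of a top leg from the first time that $Y^1\le\frac12-2\zeta$ to the first time that $Y^1\le-\frac12+2\zeta$. We claim that every passage starts with
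$$-1/(4\kappa)\le Z\le3A.\tag{6}$$

From $t_0$ to the first passage, $Y$ travels at most $11n$. By (5), $Z$ stays in $[A,3A]$ during this period, so (6) holds initially.

During a passage the cell is a reset cell, and $\sum\lambda_t\ge\frac12$. Whenever $|Z|>\zeta$, the step moves $Z$ toward zero by an amount between $\lambda_t/\kappa$ and $\zeta$. Once in $[-2\zeta,2\zeta]$, it remains there for the rest of the passage. Thus (6) holds throughout the passage, and at its end $t_1$,
$$-2\zeta\le Z_{t_1}\le3A-1/(2\kappa).\tag{7}$$

Let $t_2$ be the start of the next passage. On $[t_1,t_2)$ we have $\sum\lambda_t\le10n$. Hence $\sum t^{-1/2}\le Cn$ and $\sum1/t\le Cn/\sqrt{t_0}=o(1)$. By Lemma 4.1(c), there are $\rho_1,\rho_2\in[1/\kappa,\kappa]$ such that $\rho_t^1=\rho_1+o(1)$ on the horizontal steps of this interval and $\rho_t^1=\rho_2+o(1)$ on its vertical steps.

The steps of this interval taken in reset cells for $j=1$ have total length $O(\zeta)$. Therefore
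$$Z_t-Z_{t_1}=-\rho_1S_1(t)-\rho_2S_2(t)+o(1).$$
By Lemma 4.3(ii), this is at least $-o(1)$ throughout, and is $o(1)$ at $t_2$. By (5), it is at most $A$. For small $\sigma$, (7) now gives (6) at $t_2$, which proves the claim.

**Conclusion.** We have shown that $-\frac12\le Z_t^j\le4A$ for all $t\ge t_0$. Thus $\hat x_t\in\mathcal P$ at all times, and the run is the true run on $f$. The coordinates $y$ stay inside the range, so
$$\operatorname{dist}(x_t,B)\le8As\le D.$$
At every ring cell, some $h_j$ equals $n-1$. For this $j$ we have $\hat z_j\ge1-s$ and $\partial_{z_j}f=c_0s(n-1)\le1$. Hence
$$\mathcal R(\hat x_t)\ge c_0s(n-1)\ge\frac{c_0}2\min\Big\{1,\sqrt{\frac{Ds}{100\kappa}}\Big\}.$$
Since $\delta=s\sqrt6/2$, the theorem follows. ∎

### 4.3 Proof of Theorem 3.3

For each $k\ge4$, use the ring with $n=2^{k-2}+8$. Bumps as above give a smooth function $\pi_k(y)$ with $\nabla\pi_k(sa,sb)=-V(a,b)$ on the ring. It is supported where
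$$6.5s<\|y\|_\infty-\tfrac14<8.5s,\qquad s=2^{-k}.$$
These regions are disjoint for different $k$. With $(\ell_1,\dots,\ell_4)=(y_1,y_2,-y_1,-y_2)$, put
$$f(y,z)=c_0\Big[\sum_{j=1}^4\big(\ell_j(y)-\tfrac18\big)(z_j-1)+\sum_{k\ge4}\sigma_k\pi_k(y)\Big].$$
We require $0<\sigma_k\le2^{-k}/\|\pi_k\|_{C^k}$. Then $f\in C^\infty$, and Assumption 1 holds for a small absolute $c_0$.

Fix $k$. Run the algorithm on the field equal to $\nabla f(\hat y,\mathbf 1)$ on the ring and zero elsewhere, starting with $y=s(n-\frac12,0)$. The increments of this run do not depend on the initial $z$.

The hypothesis on $Q_g$ gives $|e_{t+1,j}|\le|e_{t,j}|+|\Delta_{t,j}|$. Together with (2) and Lemma 4.1(b), this yields
$$\|y_t-\tilde y_t\|\le C\min\{\sigma_k\sqrt t,\;t^{-1/2}\}\le C\sqrt{\sigma_k}.$$
So Lemma 4.3 applies to $Y_t=\tilde y_t/s$, and we can make $\zeta$ as small as we wish by decreasing $\sigma_k$.

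Consider a lap $[t_1,t_2)$ as in Lemma 4.3(ii), and define $\rho_t^1$ as in (5). Since $|a_t-\phi(a_t)|\le1$ and $s\le1/16$, the increase of the first coordinate of $\tilde z$ over the lap is
$$\frac s{\sigma_k}\sum\rho_t^1\lambda_t\big(\tfrac18-sa_t\big)\ge\frac s{\sigma_k}\Big(\frac n{16\kappa}-s\sum\rho_t^1\lambda_t\phi(a_t)\Big).$$

With $\sigma_k$ fixed, $\sum\alpha_t$ over a lap is bounded. Hence $\sum1/t$ over a lap tends to zero as $t_1\to\infty$. By Lemmas 4.1(c) and 4.3(ii), the last sum is at most $2\kappa C_n\zeta$ plus a term that tends to zero. For small $\sigma_k$, every late lap therefore has a positive increase. The same holds for the other three coordinates.

The variation within a lap is bounded, so the displacement of each $z_j$ from its initial value is bounded below. Choose the initial $z$ so large that all $z_j\ge1$ forever. Then $\hat z_t=\mathbf 1$, and this is the true run. On the ring some $\ell_j(\hat y_t)\ge\frac14$, so $\mathcal R(\hat x_t)\ge c_0/8$. ∎

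### 4.4 Proof of Theorem 3.4

Put $\eta=T^{-1/4}$, $r^2=c_1D\eta$ and $n=\lceil C_1\sqrt T\rceil$, where $c_1$ is small and $C_1$ is large. For large $T$ we have $\eta\le r\le\frac12$. Write $x=(y,z)\in\mathbb R^n\times\mathbb R^3$ and $U(y)=n^{-1/2}\sum_iy_i$. Define
$$f=-\eta U(y)+\frac{r^2}6\sum_{j=1}^3\sin\Big(\frac{U(y)}r+\frac{2\pi j}3\Big)\sin\Big(\frac{z_j-1}r\Big).$$
Start from $y=0$ and $z_j=1+D/4$. Assumption 1 holds, and $\Delta_f\le\eta\sqrt n+r^2\le C$.

Run the algorithm on the field $\nabla f(\hat y,\mathbf 1)$, which has norm at most $2r$. Each $y$-component is $-\eta/\sqrt n$. The $z_j$-component is $H_j'(U(\hat y))$, where
$$H_j(u)=-\frac{r^2}6\cos\Big(\frac ur+\frac{2\pi j}3\Big).$$
All $y$-coordinates share the same entries $w_t^y$ of $w_t$ and $P_t^y$ of $P_t$. Thus $U_t=U(\tilde y_t)$ satisfies $U_{t+1}-U_t=\eta w_t^y$.

For $t\le T$, each coordinate of $\tilde y_t$ lies in $[0,CT^{1/4}/\sqrt n]\subset[0,\frac12]$, by the choice of $C_1$. By Lemma 4.1(b), $y_t$ stays inside the range for large $T$, and
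$$|U(\hat y_t)-U_t|\le\delta+Cr/\sqrt t.$$

Fix $j$, and let $\rho_t$ be the entry of $P_t$ for $z_j$ divided by $P_t^y$. By Lemma 4.1(c), the corresponding ratio for $w_t$ is $\rho_t+O(1/t)$, and $|\rho_{t+1}-\rho_t|\le Cr^2/t$. Since $|H_j'|\le r$ and $|H_j''|\le1$,
$$\tilde z_{t+1,j}-\tilde z_{t,j}=-\frac{\rho_t}\eta\big(H_j(U_{t+1})-H_j(U_t)\big)+O\Big(\frac\delta{\sqrt t}+\frac rt\Big).$$
We sum by parts, and use $|H_j|\le r^2$ and Lemma 4.1(b). For $t\le T$, this gives
$$|z_{t,j}-z_{1,j}|\le C\frac{r^2}\eta(1+r^2\log T)+C\big(\delta\sqrt T+r\log T\big).$$
The right side tends to $Cc_1D$ as $T\to\infty$. For small $c_1$ and large $T$, it is at most $D/4$.

Thus $1\le z_{t,j}\le1+D/2$ for $t\le T$. So the run is the true run up to time $T$, and $\operatorname{dist}(x_t,B)\le D$. Among three sines with phases $2\pi/3$ apart, one is at least $\frac12$. Hence $\mathcal R(\hat x_t)\ge r/12$. ∎

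*Proof of Corollary 3.4.1.* For the constant schedule, the proof of Lemma 4.1 gives the same bounds with $t^{-1/2}$ and $1/t$ replaced by $T^{-1/2}$ and $1/T$. Make this replacement in Lemma 4.2, including the definition of $u_t$, and in the proofs of Theorems 3.1 and 3.4. Every logarithm came from $\sum_{t\le T}1/t$, which now becomes 1. The upper bound is $C(T^{-1/2}+DT^{-1/4})$, and the lower bound is unchanged. ∎

### 4.5 Proof of Theorem 3.5

By Lemma 4.1(b), the averaged message at step $t$ has norm at most $C/\sqrt t$. Hence
$$\operatorname{dist}(x_{t+1},B)\le(1-t^{-1/2})\operatorname{dist}(x_t,B)+Ct^{-1/2},$$
and $\operatorname{dist}(x_t,B)\le C$ for all $t$.

Subtract the new term from the virtual update as well, so that (2) is unchanged. Keep the notation of Section 4.1. Since $I-\Pi$ is nonexpansive, Lemma 4.2 now holds with
$$\dot p=-\Gamma+\chi,\qquad\Gamma=Ph+W/\alpha.$$
As $\dot q_jW_j=0$ almost everywhere, the proof of (3) is unchanged. Moreover, during step $t$,
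$$\dot\Gamma=\dot Ph+P\dot h+\frac{\dot p-\dot q}\alpha=-\frac\Gamma\alpha+O\big(\delta+\nu_t+\|\dot q\|\big).$$
Take the inner product with $\Gamma$, apply Young's inequality, and integrate. Since $\|\Gamma(0)\|\le C$, we obtain $\mathbb E\int\|\Gamma\|^2\le C\Omega$.

If $W_jh_j<0$, coordinate $j$ contributes nothing to $\mathcal R(q)$. Otherwise its contribution is at most $|h_j|\le|\Gamma_j|/\mu$. Thus $\mathcal R(q)\le\|\Gamma\|/\mu$. The function $\mathcal R$ is 3-Lipschitz on $B$, and $\|q-\hat x_t\|\le\delta+C\nu_t$. Dividing by $\alpha\sqrt T$ as before completes the proof. ∎

## 5 Conclusions

For the finite-range quantizer used in [1], a bound $D$ on the excess of the latent weights gives a floor of order $\delta^2+D\delta$ and a rate of order $DT^{-1/4}$. Neither term containing $D$ can be improved, and without such a bound no number of bits ensures approximate stationarity. Letting the excess decay on the server restores the bound $\tilde O(\delta^2+T^{-1/2})$ for the projected gradient.

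The two terms are matched separately and for fixed hyperparameters, and we have not optimized the dependence on $\epsilon$, $\beta$ or $\delta_g$. The example for the rate has growing dimension, so the exact rate in a fixed dimension remains open.
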